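# Online Linear Regression: $H^\infty$ Optimality and Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent on the square loss is $H^\infty$-optimal: the energy of its prediction errors never exceeds the energy of the disturbances. Least-squares predictors lack this property, but their regret is logarithmic. We determine when one predictor can have both guarantees, and at what cost. Let $\mu<1$ be the step size times the bound on the squared input norm. For $\mu\le 1/2$ and labels bounded by $B$, the best regret of an exactly $H^\infty$-optimal predictor in dimension $d$ is $(d+2\lambda(\mu)+o(1))B^2\log T$, where $\lambda(\mu)\in(0,1]$ is a Dirichlet eigenvalue of the Ornstein–Uhlenbeck operator. For $\mu>1/2$ and $d\ge2$, linear regret is unavoidable. We also solve the mixed $H^2/H^\infty$ prediction problem to leading order for bounded i.i.d. inputs. Its optimal risk is logarithmic for every $\mu<1$, and we identify the constant. In both settings, $H^\infty$-optimal predictors that are linear in the labels pay $\Omega(\sqrt T)$.

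## 1 Introduction

In online linear regression, a learner sees an input $x_t$, makes a prediction $\hat y_t$, and then sees the label $y_t$. The two standard algorithms for this task come with different guarantees. Stochastic gradient descent with step size $\eta$, known in this context as LMS, satisfies

$$\sum_{t\le T}(\hat y_t-x_t^\top w)^2\le \frac{\|w\|^2}{\eta}+\sum_{t\le T}(y_t-x_t^\top w)^2 \tag{1}$$

for all $w$, all $T$ and all real labels, provided $\eta\|x_t\|^2\le1$. No algorithm can put a factor smaller than one on the right-hand side (Hassibi et al., 1996; Azizan & Hassibi, 2019). This property is called $H^\infty$ optimality. It says that noise is never amplified, however large it is and however it is chosen. Regularized least squares, on the other hand, has the optimal regret $(d+o(1))B^2\log T$ (Vovk, 2001; Azoury & Warmuth, 2001), and in its Bayesian form it minimizes the mean-square error under Gaussian noise.

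Each algorithm fails the other's test. With a fixed step size, LMS keeps reacting to noise, and its regret is linear. Tuning the step size to the horizon gives regret of order $\sqrt T$ (Cesa-Bianchi et al., 1996), but inflates the first term in (1). The bound of Moroshko & Crammer (2013) for an $H^\infty$ filter likewise contains the square root of the comparator's loss. Least-squares predictors can amplify noise by a factor larger than one (Hassibi & Kailath, 2001).

Combining the two kinds of performance is the mixed $H^2/H^\infty$ problem of adaptive filtering, studied by Hassibi & Kailath (1996; 1997). They construct a nonlinear filter that minimizes the current mean-square error among the predictions that (1) allows. This choice also changes which predictions are allowed later. To our knowledge, no growth rate for the optimal cumulative error has been established, and it has not been known whether (1) is compatible with logarithmic regret.

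### 1.1 Our Contribution

Suppose that $\eta\|x_t\|^2\le\mu<1$. For $\mu\le1/2$, we show that *any* predictor can be made exactly $H^\infty$-optimal at an additional loss of at most $B^2(2\log T+7)$, in every dimension (Theorem 3). We then find the exact leading constant of the minimax regret under (1), and show that for $d\ge 2$ the regret becomes linear as soon as $\mu>1/2$ (Theorem 5). For Gaussian noise and i.i.d. inputs, we find the exact leading constant of the mixed $H^2/H^\infty$ risk for every $\mu<1$ (Theorem 6). These rates require predictors that are nonlinear in the labels (Proposition 7).

Section 3 presents the construction in its simplest form, with explicit constants. Section 4 gives the sharp result for regret, and Section 5 treats the Gaussian problem. The longer proofs are in the appendices.

## 2 Preliminaries

Replacing $x_t$ by $\sqrt\eta\,x_t$ and $w$ by $w/\sqrt\eta$, we assume throughout that

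$$\eta=1,\qquad x_t\in\mathbb R^d,\qquad \|x_t\|^2\le\mu,\qquad 0<\mu<1 .$$

A *predictor* computes $\hat y_t$ as a measurable function of $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$. It is *$H^\infty$-optimal* if (1) holds for all $T$, all $w$, all such inputs, and all real labels. In particular, (1) must continue to hold when the boundedness or distributional assumptions below are false.

For given $B,W>0$, the minimax regret under this constraint is

$$\mathrm{Reg}_T=\inf_{H^\infty\text{-optimal}}\ \sup_{\|x_t\|^2\le\mu,\ |y_t|\le B}\Big[\sum_{t\le T}(y_t-\hat y_t)^2-\min_{\|w\|\le W}\sum_{t\le T}(y_t-x_t^\top w)^2\Big].$$

Inequality (1) is invariant under a common scaling of $y_t$, $\hat y_t$ and $w$, so we take $B=1$ in the proofs. Logarithms are natural. Asymptotic statements refer to $T\to\infty$ with all other parameters fixed.

We use the following bound of Vovk (2001) and Azoury & Warmuth (2001). If $|y_t|\le B$, the predictions $p_t=x_t^\top(I+\sum_{s\le t}x_sx_s^\top)^{-1}\sum_{s<t}y_sx_s$ satisfy, for every $w$,

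$$\sum_{t\le T}(y_t-p_t)^2\le\sum_{t\le T}(y_t-x_t^\top w)^2+\|w\|^2+dB^2\log(1+\mu T/d). \tag{2}$$

## 3 Warm-up: Making Any Predictor $H^\infty$-Optimal

### 3.1 A Conservation Law for Arbitrary Predictors

For any sequence of predictions, define

$$e_t=y_t-\hat y_t,\qquad \theta_t=\sum_{s\le t}e_sx_s,\qquad A_t=\sum_{s\le t}(y_s^2-\hat y_s^2),\qquad S_t=A_t-\|\theta_t\|^2 .$$

LMS is the predictor $\hat y_t=x_t^\top\theta_{t-1}$.

**Lemma 1.** *For any predictor, any $w$ and any $T$,*

$$\boxed{\ \|w\|^2+\sum_{t\le T}(y_t-x_t^\top w)^2=\|w-\theta_T\|^2+\sum_{t\le T}(\hat y_t-x_t^\top w)^2+S_T\ } \tag{3}$$

*and*

$$S_t=S_{t-1}+(1-\|x_t\|^2)e_t^2+2e_t(\hat y_t-x_t^\top\theta_{t-1}). \tag{4}$$

*The predictor is $H^\infty$-optimal if and only if, after every history,*

$$(\hat y_t-x_t^\top\theta_{t-1})^2\le(1-\|x_t\|^2)S_{t-1}. \tag{5}$$

*Proof.* The two sums in (3) differ by $A_T-2w^\top\theta_T$, which proves (3). Equation (4) follows from $y_t^2-\hat y_t^2=e_t^2+2e_t\hat y_t$. By (3), inequality (1) holds for all $w$ exactly when $S_T\ge0$. The quadratic (4) is nonnegative for all real $e_t$ exactly when (5) holds. ∎

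For LMS, (3) is the identity of Hassibi et al. (1996), in the form given in Lemma 2 of Azizan & Hassibi (2019). A step-by-step constraint of the form (5) underlies the filter of Hassibi & Kailath (1996).

We call a prediction *admissible* if it satisfies (5). One can think of $S_t$ as a reserve that determines how far the learner may depart from LMS. The LMS prediction is admissible whenever $S_{t-1}\ge0$. Our predictors for bounded labels switch to it permanently if a label falls outside $[-B,B]$. It therefore suffices to check their admissibility on histories with bounded labels.

### 3.2 Keeping a Potential Positive

The next lemma lets us follow a reference prediction $p$ while keeping a potential positive. Any excess loss over $p$ is matched by growth of the potential. The argument is that of defensive forecasting (Vovk et al., 2005; Chernov et al., 2010).

**Lemma 2.** *Let $q>0$ and $p\in\mathbb R$, and let $\ell:[-1,1]\to\mathbb R$ be continuous. There is $\hat y\in[-1,1]$ such that, for all $y\in[-1,1]$,*

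$$q+(y-\hat y)\,\ell(\hat y)\ \ge\ q\exp\Big(\tfrac12\big[(y-\hat y)^2-(y-p)^2\big]\Big). \tag{6}$$

*Proof.* Let $G_y(\hat y)$ be the left side minus the right side. The exponent equals $(p-\hat y)(y-\hat y)-\frac12(p-\hat y)^2$. Thus $G_y$ is concave in $y$, and we only need to consider $y=\pm1$. Hoeffding's lemma, applied to a $\pm1$ variable with mean $\hat y$, gives

$$\tfrac{1+\hat y}{2}\,G_1(\hat y)+\tfrac{1-\hat y}{2}\,G_{-1}(\hat y)\ge0 .$$

If $G_{-1}(1)\ge G_1(1)$, take $\hat y=1$. If $G_1(-1)\ge G_{-1}(-1)$, take $\hat y=-1$. Otherwise $G_1-G_{-1}$ changes sign on $[-1,1]$, and we take a root. In each case the display shows that both values are nonnegative. ∎

Suppose that a potential starts at $q_\tau>0$ and satisfies $q_t\ge q_{t-1}+e_t\ell_t(\hat y_t)$ whenever $q_{t-1}>0$. If we predict by Lemma 2, the potential stays positive, and

$$\sum_{\tau<t\le T}\big[(y_t-\hat y_t)^2-(y_t-p_t)^2\big]\le2\log(q_T/q_\tau). \tag{7}$$

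It remains to find a slowly growing potential for which these predictions are admissible.

### 3.3 Logarithmic Regret

**Theorem 3.** *Let $\mu\le1/2$, let $B$ be given, and let $p_t$ be the predictions of any predictor. There is an $H^\infty$-optimal predictor such that, for every $T$ and all labels in $[-B,B]$,*

$$\sum_{t\le T}(y_t-\hat y_t)^2\le\sum_{t\le T}(y_t-p_t)^2+B^2(2\log T+7).$$

*Besides computing $p_t$, each round takes $O(d)$ operations and the solution of one scalar equation.*

*Proof.* The predictor has two phases.

*First phase.* Predict $\hat y_t=\frac32x_t^\top\theta_{t-1}$ up to and including the first round $\tau$ with $S_\tau\ge\frac14$. By (4), for $t\le\tau$,

$$S_t-\tfrac12\|\theta_t\|^2=\sum_{s\le t}\big(1-\tfrac32\|x_s\|^2\big)e_s^2\ge\tfrac14\sum_{s\le t}e_s^2 .$$

These predictions are admissible, because $\frac14(x_t^\top\theta_{t-1})^2\le\frac18\|\theta_{t-1}\|^2\le\frac14S_{t-1}$. The loss before round $\tau$ is less than $1$, which settles the case $T<\tau$. Since $\|\theta_{\tau-1}\|^2<\frac12$, we have $|\hat y_\tau|\le\frac34$ and $e_\tau^2\le\frac{49}{16}$. Moreover, the vector

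$$b:=\theta_\tau=\big(I-\tfrac32x_\tau x_\tau^\top\big)\theta_{\tau-1}+y_\tau x_\tau$$

has norm at most $\sqrt2$.

*Second phase.* Let $q_t=\frac12(S_t-\|\theta_t-b\|^2)$, so that $q_\tau\ge\frac18$. In round $t>\tau$, write $a=x_t^\top\theta_{t-1}$ and $a'=x_t^\top b$. By (4),

$$q_t=q_{t-1}+\big(\tfrac12-\|x_t\|^2\big)e_t^2+e_t(\hat y_t-2a+a').$$

The middle term is nonnegative. We predict by Lemma 2 with $\ell(\hat y)=\hat y-2a+a'$.

Since $|a'|\le1$, we may substitute $y=a'$ in (6). This gives $q_{t-1}+(a-a')^2-(\hat y_t-a)^2>0$, and hence

$$(\hat y_t-a)^2<q_{t-1}+\tfrac12\|\theta_{t-1}-b\|^2=\tfrac12S_{t-1}\le(1-\|x_t\|^2)S_{t-1}.$$

So the prediction is admissible. Finally, $q_T\le A_T/2\le T/2$. By (7), the total excess loss is at most $1+\frac{49}{16}+2\log(4T)\le2\log T+7$. ∎

Combining Theorem 3 with (2) gives both guarantees at once.

**Corollary 4.** *For $\mu\le1/2$, there is an $H^\infty$-optimal predictor whose regret against every $w$, for every $T$ and all labels in $[-B,B]$, is at most*

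$$\|w\|^2+dB^2\log(1+\mu T/d)+B^2(2\log T+7).$$

## 4 Main Result: The Exact Price of $H^\infty$ Optimality

For a matrix $\Sigma\succ0$ and a bounded connected open set $D\subset\mathbb R^d$, let $\gamma=N(0,\Sigma)$ and define

$$\mathcal Lf=\tfrac12\operatorname{tr}(\Sigma\nabla^2f)-\tfrac12z^\top\nabla f,\qquad \lambda(\Sigma,D)=\inf_{0\ne f\in C_c^\infty(D)}\frac{\frac12\int\nabla f^\top\Sigma\nabla f\,d\gamma}{\int f^2\,d\gamma}.$$

This is the principal Dirichlet eigenvalue of $-\mathcal L$, where $\mathcal L$ is the Ornstein–Uhlenbeck operator. We use the following standard facts (Evans, 2010, Chapter 6).

- The eigenvalue is positive, and it has an eigenfunction $\varphi$ that is smooth and positive in $D$.
- If $\partial D$ is smooth, then $\varphi$ is smooth on $\overline D$, with $\varphi=0$ and $\nabla\varphi\ne0$ on $\partial D$.

A change of variables in the quotient shows that $\lambda(\Sigma,rD)$ is continuous in $r>0$.

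In one dimension, set

$$\lambda(\mu):=\lambda\big(\mu,(-\sqrt{1-\mu},\sqrt{1-\mu})\big)=\lambda\big(1,(-a_\mu,a_\mu)\big),\qquad a_\mu=\sqrt{(1-\mu)/\mu}.$$

This function is continuous and strictly increasing, and it tends to $0$ as $\mu\to0$. On $(-a_\mu,a_\mu)$, the eigenfunction is the even solution of $\varphi''-z\varphi'=-2\lambda\varphi$, namely

$$\varphi(z)=\sum_{k\ge0}c_kz^{2k},\qquad c_0=1,\qquad c_{k+1}=\frac{k-\lambda}{(k+1)(2k+1)}\,c_k . \tag{8}$$

For $\lambda=1$ this is $1-z^2$, so $\lambda(1/2)=1$.

**Theorem 5.** *Fix $d\ge1$ and $B,W>0$.*

*(i) If $\mu\le1/2$, then*

$$\mathrm{Reg}_T=\big(d+2\lambda(\mu)+o(1)\big)B^2\log T .$$

*(ii) If $\mu>1/2$ and $d\ge2$, then*

$$(2\mu-1)^2B^2(T-1)\le\mathrm{Reg}_T\le4B^2T .$$

In particular, the constant $d+2$ in Corollary 4 is optimal at $\mu=1/2$. Part (i) is proved in Appendices A and B.

*Proof of (ii).* Taking $w=0$ in (1) gives $\sum\hat y_t^2\le\sum y_t^2$, which implies the upper bound.

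For the lower bound, in each round $t<T$ choose $x_t\perp\theta_{t-1}$ with $\|x_t\|^2=\mu$, and choose $y_t\in\{\pm1\}$ with $y_t\hat y_t\le0$. Then $e_t^2\ge1$, so $\|\theta_{T-1}\|^2\ge\mu(T-1)$. Since $A_{T-1}\le T-1$, we get $S_{T-1}\le(1-\mu)(T-1)$.

In the last round, choose $x_T=\sqrt\mu\,\theta_{T-1}/\|\theta_{T-1}\|$ and $y_T=0$. Condition (5) forces

$$\hat y_T\ge\sqrt\mu\,\|\theta_{T-1}\|-\sqrt{(1-\mu)S_{T-1}}\ge(2\mu-1)\sqrt{T-1}.$$

Comparing with $w=0$ proves the claim. ∎

**Remark.** The eigenvalue has a simple interpretation. Under least-squares predictions and random labels, $\theta_t$ behaves like a random walk. Condition (5) permits accurate predictions only while this walk stays within a boundary of order $\sqrt t$. A free walk does so until time $T$ with probability about $T^{-\lambda}$ (Breiman, 1967), and steering it to stay inside costs about $2\lambda\log T$. Our proofs use the logarithmic transformation that links exit problems to control (Fleming, 1978). Potentials built from the series (8) were used in online learning by Harvey et al. (2020), for anytime regret with two experts.

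## 5 The Mixed $H^2/H^\infty$ Problem

Now let $y_t=x_t^\top w+v_t$, where $w\sim N(0,P_0)$ with $P_0\succ0$, the $v_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and the $x_t$ are i.i.d. with a known law $\pi$. All these variables are independent. We assume that $\pi$ is supported in $\{\|x\|^2\le\mu\}$ and that $\Sigma=\mathbb E\,xx^\top\succ0$. The problem is to find

$$\mathrm{Risk}_T=\inf_{H^\infty\text{-optimal}}\ \sum_{t\le T}\mathbb E(\hat y_t-x_t^\top w)^2 .$$

Without the constraint, the infimum is $(d+o(1))\sigma^2\log T$.

### 5.1 The Optimal Risk

Define the norms and the convex set

$$N_x(z)=\Big(\|z\|^2+\frac{(x^\top z)^2}{1-\|x\|^2}\Big)^{1/2},\qquad \|z\|_K=\max_{x\in\operatorname{supp}\pi}N_x(z),\qquad K=\{z:\|z\|_K<1\}.$$

**Theorem 6.** *For every $\mu<1$ and every such $\pi$,*

$$\mathrm{Risk}_T=\big(d+2\lambda(\Sigma,K)+o(1)\big)\sigma^2\log T .$$

*For every $\varepsilon>0$, a predictor that does not know $T$ attains this leading constant to within $\varepsilon$.*

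The proof is in Appendices B and C. The price of (1) is thus always positive and always logarithmic in this model. The threshold at $\mu=1/2$ does not appear for i.i.d. inputs.

**Example.** Let $x$ be uniform on the sphere $\|x\|^2=\frac12$. Then $K=\{\|z\|^2<\frac12\}$, and $\varphi=\frac12-\|z\|^2$ satisfies $\mathcal L\varphi=-\varphi$. Hence $\mathrm{Risk}_T=(d+2+o(1))\sigma^2\log T$ in every dimension.

### 5.2 Linear Predictors

Call a predictor *linear* if $(\hat y_1,\dots,\hat y_T)^\top=H(y_1,\dots,y_T)^\top$ for a strictly lower triangular matrix $H$ that depends only on the inputs. LMS and least squares are both linear in this sense.

**Proposition 7.** *Let $X$ be the matrix with rows $x_1^\top,\dots,x_T^\top$, and let $\|X\|$ be its operator norm. Every linear $H^\infty$-optimal predictor satisfies $\|H\|_F^2\ge\frac14\lfloor\|X\|/26\rfloor$. Consequently, its risk and its worst-case regret are $\Omega(\sqrt T)$.*

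*Proof.* We may assume $M:=\|X\|\ge1$. Choose a unit vector $w$ for which $\xi=Xw$ has norm $M$, and put $r=\xi-H\xi$. Inequality (1) with comparator $0$ gives $\|H\|\le1$. With comparator $w$ and labels $\xi$, it gives $\|r\|\le1$.

Let $I$ be an interval of rounds. Obtain $\xi'$ and $r'$ from $\xi$ and $r$ by keeping the entries before $I$ and setting the others to zero. Before $I$, the vector $H\xi'$ agrees with $\xi'-r'$. Therefore

$$\|(H\xi')_I\|^2\le\|\xi'\|^2-\|\xi'-r'\|^2\le2M .$$

Since $\xi_I=r_I+(H\xi')_I+H_{II}\xi_I$, we get $\|H_{II}\xi_I\|\ge\|\xi_I\|-1-\sqrt{2M}$. If $\|\xi_I\|^2\ge25M$, this implies $\|H_{II}\|_F\ge\frac12$. Because $\xi_t^2\le1$, there are at least $\lfloor M/26\rfloor$ disjoint such intervals. This proves the first claim.

The risk is at least $\sigma^2\mathbb E\|H\|_F^2$, and $\mathbb E\|X\|\ge\mathbb E\|X\|^2/\sqrt T\ge\|\Sigma\|\sqrt T$. For regret, take a constant input of norm $\sqrt\mu$ and independent uniform labels $\pm B$. Then $\|X\|=\sqrt{\mu T}$, and the expected regret against $0$ is $B^2\|H\|_F^2$. ∎

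## 6 Concluding Remarks

By (3), each of our predictors also satisfies (1) with the terminal error $\|w-\theta_T\|^2$ added on the left. Theorem 3 does not depend on the dimension, and its proof applies unchanged in a Hilbert space. Kernel methods, neural networks and expert aggregates can all serve as its reference predictor.

Some questions remain. For $d=1$ and $\mu>1/2$, the lower bound of Theorem 5(i) still holds, but we have not proved a matching upper bound. Our regret bounds use a known $B$, although (1) holds regardless of it. We also do not know whether the step-by-step filter of Hassibi and Kailath has logarithmic risk.

# Supplementary Material

## A Proof of the Upper Bound in Theorem 5(i)

Corollary 4 covers $\mu=1/2$. Let $\mu<\nu<1/2$ and $\kappa=\lambda(\nu)\in(0,1)$. We construct an $H^\infty$-optimal predictor whose excess loss over any reference predictor is at most $2\kappa\log T+O(1)$. The result then follows from (2) by letting $\nu\downarrow\mu$.

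**The potential.** Let $\varphi$ be the series (8) with $\lambda=\kappa$. Then $c_1=-\kappa$ and $c_k<0$ for all $k\ge1$. So $\varphi$ decreases on $[0,\infty)$, and it vanishes at $a_\nu$. For $A>0$ and $r=\|\theta\|$, define the smooth function

$$\Phi(\theta,A)=A^\kappa\varphi\Big(\frac{r}{\sqrt{\nu A}}\Big)=\sum_{k\ge0}c_k\nu^{-k}r^{2k}A^{\kappa-k}.$$

We have $\Phi\le A^\kappa$, and $\Phi>0$ exactly when $\|\theta\|^2<(1-\nu)A$. The differential equation for $\varphi$ gives $\Phi_A+\frac\nu2\Phi_{rr}=0$.

The Hessian of $\Phi$ in $\theta$ has radial eigenvalue $\Phi_{rr}$ and tangential eigenvalue $\Phi_r/r$. Comparing coefficients shows that

$$\Phi_{rr}\le\Phi_r/r\le-2\kappa A^{\kappa-1}/\nu .$$

Hence, for $\|x\|^2\le\mu$,

$$2\Phi_A+x^\top\nabla^2\Phi\,x\ge-(\nu-\mu)\Phi_{rr}\ge2\kappa(1-\mu/\nu)A^{\kappa-1}. \tag{9}$$

**One step.** Fix $|\hat y|\le1$ and $\|\theta\|^2\le A$. After a round with error $e\in[-2,2]$, the value of $\Phi$ is

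$$g(e)=\Phi(\theta+ex,\ A+2e\hat y+e^2).$$

With derivatives evaluated at this point,

$$g''(e)=2\Phi_A+x^\top\nabla^2\Phi\,x+4(\hat y+e)\,x^\top\nabla\Phi_A+4(\hat y+e)^2\Phi_{AA}.$$

By homogeneity, the last two terms are uniformly $O(A^{\kappa-3/2})$ as $A\to\infty$. By (9), there is $A_0\ge2$ such that $g$ is convex on $[-2,2]$ whenever $A\ge A_0$. In that case

$$g(e)\ge\Phi(\theta,A)+e\,\ell(\hat y),\qquad \ell(\hat y)=x^\top\nabla\Phi(\theta,A)+2\hat y\,\Phi_A(\theta,A). \tag{10}$$

Since $\mu(1-\nu)<(1-\mu)\nu$, we can enlarge $A_0$ so that also

$$1+\sqrt{\mu(1-\nu)A}\le\sqrt{(1-\mu)\nu A}\qquad\text{for all }A\ge A_0. \tag{11}$$

Set $q_t=\Phi(\theta_t,A_t)-A_0^\kappa$. If $q_t>0$, then $A_t>A_0$, $\|\theta_t\|^2<(1-\nu)A_t$ and $S_t>\nu A_t$. By (11), every prediction in $[-1,1]$ is then admissible in the next round, and (10) applies.

Once a time $\tau$ with $q_\tau\ge1$ is reached, we predict by Lemma 2. Since $q_T\le T^\kappa$, inequality (7) bounds the subsequent excess loss by $2\kappa\log T$.

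**Reaching $q_\tau\ge1$.** Initially, let $\hat y_t$ be the projection of $2a$ onto $[-1,1]$, where $a=x_t^\top\theta_{t-1}$. Then $e_t(\hat y_t-2a)\ge0$. The increment of $\frac12A_t-\|\theta_t\|^2$ is $(\frac12-\|x_t\|^2)e_t^2+e_t(\hat y_t-2a)$, so

$$\tfrac12A_t-\|\theta_t\|^2\ge(\tfrac12-\mu)\sum_{s\le t}e_s^2 . \tag{12}$$

In particular, $S_t\ge\|\theta_t\|^2$. Since $\hat y_t$ lies between $0$ and $2a$, we have $(\hat y_t-a)^2\le a^2\le\frac12S_{t-1}$, and the prediction is admissible.

Because $\varphi(1/\sqrt{2\nu})>0$, we can choose $A_1$ with $A_1^\kappa\varphi(1/\sqrt{2\nu})\ge A_0^\kappa+1$. End this phase at the first time $\tau$ with $A_\tau\ge A_1$. By (12), $q_\tau\ge1$. Also by (12), the loss in this phase is at most $(A_1+1)/(1-2\mu)$, whether or not the phase ends. ∎

## B Proof of the Lower Bounds in Theorems 5(i) and 6

Fix an $H^\infty$-optimal predictor. In both proofs the data are random, and $y_t$ has conditional mean $x_t^\top w$ given $w$, $x_t$ and the past. Let $\mathcal F_t$ be generated by the first $t$ inputs and labels, and define

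$$p_t=\mathbb E[y_t\mid\mathcal F_{t-1},x_t],\qquad \iota_t=y_t-p_t,\qquad s_t^2=\mathbb E[\iota_t^2\mid\mathcal F_{t-1},x_t],\qquad \Delta_t=\hat y_t-p_t .$$

Orthogonality of conditional expectation gives

$$\mathbb E(\hat y_t-x_t^\top w)^2=\mathbb E(p_t-x_t^\top w)^2+\mathbb E\Delta_t^2 . \tag{13}$$

The first term will contribute $d\log T$, and the second will contribute the eigenvalue. Put $Z_t=\theta_{t-1}/\sqrt t$.

### B.1 A Drift Inequality

**Lemma 8.** *Suppose that $\mathbb E[|\iota_t|^3\mid\mathcal F_{t-1},x_t]$ is uniformly bounded. For $F\in C_c^\infty(\mathbb R^d)$, let*

$$h(z,x)=\tfrac12x^\top\nabla^2F(z)\,x-\tfrac12z^\top\nabla F(z)-\tfrac14\big(x^\top\nabla F(z)\big)^2 .$$

*There is a constant $C_F$, depending only on $F$, such that for every $\varepsilon>0$,*

$$(1+\varepsilon)\sum_{t\le T}\mathbb E\Delta_t^2\ge\sum_{t\le T}\frac{\mathbb E\,h(Z_t,x_t)-C_F\,\mathbb E|s_t^2-1|}{t}-O(1).$$

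*The $O(1)$ term is uniform over $T$ and over predictors.*

*Proof.* We drop the index $t$. Let $Z'=Z+(\iota-\Delta)x/\sqrt t$, so that $Z_{t+1}=Z'\sqrt{t/(t+1)}$. The function $z^\top\nabla F(z)$ is smooth with compact support. Therefore

$$F(Z_{t+1})=F(Z')-\frac{Z^\top\nabla F(Z)}{2t}+O\big((1+|\iota|+|\Delta|)\,t^{-3/2}\big).$$

Expand $F(Z')$ to first order in $\Delta$, and then expand in $\iota$. With derivatives evaluated at $Z$,

$$F(Z')=F(Z)+\frac{(\iota-\Delta)\,x^\top\nabla F}{\sqrt t}+\frac{(\iota^2-2\iota\Delta)\,x^\top\nabla^2F\,x}{2t}+O\Big(\frac{\Delta^2}{t}+\frac{|\iota|^3+|\Delta|\iota^2}{t^{3/2}}\Big).$$

Given $\mathcal F_{t-1}$ and $x_t$, the terms linear in $\iota$ have mean zero. We also have $|\Delta|\le1+\Delta^2$ and

$$\Delta^2-\frac{\Delta\,x^\top\nabla F}{\sqrt t}\ge-\frac{(x^\top\nabla F)^2}{4t}.$$

It follows that

$$\Big(1+\frac Ct\Big)\mathbb E\Delta_t^2+\mathbb E\big[F(Z_{t+1})-F(Z_t)\big]\ge\frac{\mathbb E\,h(Z_t,x_t)-C_F\,\mathbb E|s_t^2-1|}{t}-\frac{C}{t^{3/2}} .$$

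Sum over $C/\varepsilon\le t\le T$, and use that $F$ and $h$ are bounded. ∎

### B.2 The Lower Bound in Theorem 5(i)

Fix $\varepsilon>0$. Choose $\sqrt{1-\mu}<r_1<r_2<1$ with $\lambda':=\lambda(\mu,(-r_2,r_2))\ge\lambda(\mu)-\varepsilon$, and let $\varphi$ be the corresponding eigenfunction. It is an even power series, so there is $F\in C_c^\infty(\mathbb R^d)$ that equals $-2\log\varphi(\|z\|)$ near the ball $\|z\|\le r_1$. If $r=\|z\|\le r_1$, $\|x\|^2=\mu$, and $z$ is a multiple of $x$, then

$$h(z,x)=-\frac{\mu\varphi''(r)-r\varphi'(r)}{\varphi(r)}=2\lambda' .$$

**The data.** Fix an integer $J>d$ and $0<\rho\le\min(W,\frac12)$. Draw $w$ uniformly from the ball of radius $\rho$. Divide time into periods of length $J$. In the first $d$ rounds of each period, present the $d$ coordinate vectors, scaled to norm $\sqrt\mu$. In the other rounds, which we call radial, present $\sqrt\mu\,\theta_{t-1}/\|\theta_{t-1}\|$, using a fixed direction if $\theta_{t-1}=0$. Draw $y_t\in\{\pm1\}$ with mean $x_t^\top w$.

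The expected regret against $w$ is the sum of (13) over $t$. Moreover, $|p_t|\le\rho$ and $|s_t^2-1|\le\rho^2$.

**The second term of (13).** Since $A_{t-1}\le t$, we have $S_{t-1}\le t(1-\|Z_t\|^2)$. In a radial round with $\|Z_t\|>r_1$, condition (5) gives

$$\hat y_t\ge\Big(\sqrt\mu\,r_1-\sqrt{(1-\mu)(1-r_1^2)}\Big)\sqrt t .$$

The coefficient is positive because $r_1^2>1-\mu$. For all large $t$, such a round therefore has $|\Delta_t|\ge1$. So every late radial round satisfies $h(Z_t,x_t)\ge2\lambda'-C\Delta_t^2$. In the remaining rounds, $h\ge-C$. Lemma 8 now gives

$$(1+2\varepsilon)\sum_{t\le T}\mathbb E\Delta_t^2\ge\big(2\lambda'-Cd/J-C\rho^2\big)\log T-O(1),$$

where $C$ does not depend on $J$ or $\rho$.

**The first term of (13).** The relative entropy between two $\pm1$ variables with means $\alpha,\beta\in[-\rho,\rho]$ is at most $(\alpha-\beta)^2/(2(1-\rho^2))$. The inputs are functions of the past labels, so the chain rule for mutual information yields

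$$\sum_{t\le T}\mathbb E(p_t-x_t^\top w)^2\ge2(1-\rho^2)\,I(w;y_1,\dots,y_T).$$

Averaging the labels in the coordinate rounds gives an estimator $\hat w$ with $\mathbb E\|\hat w-w\|^2=O(1/T)$. The conditional differential entropy of $w$ given the labels is at most $\frac d2\log(2\pi e\,\mathbb E\|\hat w-w\|^2/d)$. Hence the mutual information is at least $\frac d2\log T-O(1)$.

All these bounds are uniform over predictors. Add them, divide by $\log T$, and let $T\to\infty$. Then let $J\to\infty$ and $\rho\to0$, and finally $\varepsilon\to0$. ∎

### B.3 The Lower Bound in Theorem 6

By scaling, take $\sigma=1$. The posterior of $w$ given $\mathcal F_t$ is $N(m_t,P_t)$, where

$$P_t=\Big(P_0^{-1}+\sum_{s\le t}x_sx_s^\top\Big)^{-1},\qquad m_t=m_{t-1}+P_tx_t\iota_t,\qquad m_0=0 .$$

Here $p_t=x_t^\top m_{t-1}$, and $\iota_t$ is conditionally Gaussian with variance $s_t^2=1+x_t^\top P_{t-1}x_t$. Hoeffding's inequality and $P_t\preceq P_0$ imply $t\,\mathbb EP_t\to\Sigma^{-1}$. Therefore

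$$\mathbb E(p_t-x_t^\top w)^2=\mathbb E|s_t^2-1|=(d+o(1))/t . \tag{14}$$

By (13), Theorem 6 amounts to showing that the least possible value of $\sum_{t\le T}\mathbb E\Delta_t^2$ is $(2\lambda(\Sigma,K)+o(1))\log T$.

Choose $1<r_1<r_2$ with $\lambda':=\lambda(\Sigma,r_2K)\ge\lambda(\Sigma,K)-\varepsilon$. Let $\varphi$ be the eigenfunction on $r_2K$, and let $F\in C_c^\infty$ equal $-2\log\varphi$ near the closure of $r_1K$. For $z\in r_1K$,

$$\mathbb E_{x\sim\pi}\,h(z,x)=\mathcal LF-\tfrac14\nabla F^\top\Sigma\nabla F=-2\mathcal L\varphi/\varphi=2\lambda'. \tag{15}$$

We next bound the probability that $Z_t\notin r_1K$. Combining (3) and (5) gives

$$\|\theta_{t-1}-w\|^2+\frac{(x_t^\top\theta_{t-1}-\hat y_t)^2}{1-\|x_t\|^2}\le\|w\|^2+\sum_{s<t}v_s^2 .$$

Outside an event of probability $O(t^{-1/2})$, we have $\|w\|\le t^{1/4}$, $|p_t|\le t^{1/4}$ and $\sum_{s<t}v_s^2\le t+t^{3/4}$. If also $|\Delta_t|\le1$, the last display and the triangle inequality give $N_{x_t}(Z_t)\le1+O(t^{-1/4})$.

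The function $z\mapsto\pi\{x:N_x(z)>(1+r_1)/2\}$ is positive and lower semicontinuous on the compact set $\|z\|_K=r_1$. It is therefore at least some $c>0$ there, and by homogeneity on all of $\|z\|_K\ge r_1$. Since $x_t$ is independent of $Z_t$, for large $t$ we obtain

$$c\Pr(Z_t\notin r_1K)\le\Pr(|\Delta_t|>1)+O(t^{-1/2})\le\mathbb E\Delta_t^2+O(t^{-1/2}).$$

Together with (15), this gives $\mathbb E\,h(Z_t,x_t)\ge2\lambda'-C\,\mathbb E\Delta_t^2-O(t^{-1/2})$. Lemma 8 and (14) yield

$$(1+2\varepsilon)\sum_{t\le T}\mathbb E\Delta_t^2\ge2\lambda'\log T-O(1),$$

uniformly over predictors. Since $\varepsilon$ is arbitrary, the lower bound follows. ∎

## C Proof of the Upper Bound in Theorem 6

We keep $m_t,P_t,p_t,\iota_t,\Delta_t$ as in Appendix B.3, and fix $\varepsilon\in(0,\frac12)$. The predictor adds a small correction to the posterior mean, which steers the normalized state away from $\partial K$. If steering fails, it runs LMS for a while and tries again. It has two integer parameters, $n_0$ and $L$, which are chosen large in that order. Constants $c,C$ and the $O(\cdot)$ terms in Steps 1–6 do not depend on them.

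**Step 1: A barrier.** Choose a smooth connected domain $D\ni0$ with $\overline D\subset K$ and $\lambda:=\lambda(\Sigma,D)\le\lambda(\Sigma,K)+\varepsilon$. This is possible because the test functions defining $\lambda(\Sigma,K)$ have compact support. Choose $\beta>0$ with $\|z\|_K^2\le1-2\beta$ on $D$.

Let $\varphi$ be the eigenfunction on $D$, normalized so that $0<\varphi\le1$, and put $\Gamma=\nabla\varphi^\top\Sigma\nabla\varphi$. For some $s_0>0$, we have $\Gamma\ge c$ on $\{\varphi\le s_0\}$. For $\delta>0$, define

$$F=-2\log\varphi+\delta/\varphi,\qquad U=\varphi^{-40},\qquad \mathcal Gf=\mathcal Lf-\tfrac12\nabla F^\top\Sigma\nabla f .$$

Using $\mathcal L\varphi=-\lambda\varphi$, we compute

$$\mathcal GF+\tfrac14\nabla F^\top\Sigma\nabla F=2\lambda+\frac{\lambda\delta}{\varphi}-\frac{\delta^2\Gamma}{4\varphi^4},$$

$$\mathcal GU=40\lambda\varphi^{-40}+780\,\Gamma\varphi^{-42}-20\,\delta\,\Gamma\varphi^{-43}.$$

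Note that $\sup_{s>0}\big(\lambda\delta/s-c\delta^2/(8s^4)\big)=O(\delta^{2/3})$. Treating $\{\varphi\le s_0\}$ and its complement separately, we can fix $\delta$ so small that, for some $c'>0$, throughout $D$,

$$\mathcal GF+\tfrac14\nabla F^\top\Sigma\nabla F\le2\lambda+\varepsilon-c'\varphi^{-4},\qquad \mathcal GU\le C-c'\varphi^{-43}. \tag{16}$$

**Step 2: The predictor.** Time is divided into cycles, the first starting at time $0$. A cycle starting at time $t_0$ sets $u=\|\theta_{t_0}-m_{t_0}\|$ and uses the LMS prediction for $L+\lceil u^2\rceil$ rounds. At the resulting time $\tau$, it checks the entry conditions

$$S_\tau\ge n_0,\qquad \|P_\tau\|\le1/n_0,\qquad \|\theta_\tau-m_\tau\|\le\tfrac12n_0^{1/8}. \tag{17}$$

If any of them fails, the cycle ends. Otherwise, steering begins. Put $b=\theta_\tau$, and at time $t\ge\tau$ let

$$n=n_0+t-\tau,\qquad Z=(\theta_t-b)/\sqrt n .$$

At each time $t>\tau$, the cycle ends unless all of the following hold:

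- (a) $|\iota_t|\le n^{1/8}$;
- (b) $Z\in D$ and $\varphi(Z)\ge n^{-1/8}$;
- (c) $\|m_t-b\|\le n^{1/8}$;
- (d) $S_t+\|\theta_t-b\|^2\ge(1-\beta)n$.

For large $n_0$, conditions (b)–(d) hold at $t=\tau$ by (17). While steering continues, the next prediction is

$$\hat y_{t+1}=p_{t+1}+\frac{x_{t+1}^\top\nabla F(Z)}{2\sqrt n}.$$

When a cycle ends, the next starts at once. Every prediction is finally projected onto the interval (5), so the predictor is $H^\infty$-optimal on all sequences.

**Step 3: The projection is almost surely inactive.** Let $x=x_{t+1}\in\operatorname{supp}\pi$. Since $\|\nabla F\|\le C\varphi^{-2}$, condition (b) bounds the correction by $Cn^{-1/4}$. By (c),

$$\hat y_{t+1}-x^\top\theta_t=-\sqrt n\,x^\top Z+O(n^{1/8}).$$

By (d) and the choice of $\beta$,

$$(1-\|x\|^2)S_t\ge n(x^\top Z)^2+(1-\mu)\beta n .$$

So the prediction is already admissible when $n_0$ is large, and $\Delta_{t+1}$ equals the correction.

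**Step 4: The cost of steering.** Condition on $\mathcal F_t$ at a time when steering is active. The next increment of $Z$ is

$$\xi=\frac{(\iota_{t+1}-\Delta_{t+1})\,x_{t+1}}{\sqrt{n+1}}+\Big(\sqrt{\tfrac n{n+1}}-1\Big)Z .$$

Let $\chi$ be the indicator of (a) at time $t+1$. When $\chi=1$, we have $\|\xi\|=O(n^{-3/8})$. Since $\varphi$ is Lipschitz and vanishes on $\partial D$, condition (b) implies that the segment from $Z$ to $Z+\xi$ lies in $\{z\in D:\varphi(z)\ge\varphi(Z)/2\}$.

Gaussian tails, the bound $\|P_t\|\le1/n_0$, and the bound $|\Delta_{t+1}|\le Cn^{-1/4}$ give

$$\mathbb E[\chi\xi]=-\frac{Z+\Sigma\nabla F(Z)}{2n}+O\big(\varphi(Z)^{-2}n^{-2}\big),$$

$$\mathbb E[\chi\xi\xi^\top]=\frac{\Sigma+O(n_0^{-1/2})}{n},\qquad \mathbb E[\chi\|\xi\|^3]=O(n^{-3/2}).$$

For $(V,k)=(F,1)$ and $(V,k)=(U,40)$, we have $V\ge0$ and $\|\nabla^jV\|\le C\varphi^{-k-j}$ for $j\le3$. Taylor's theorem gives

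$$\mathbb E[\chi V(Z+\xi)]\le V(Z)+\frac{\mathcal GV(Z)+Cn_0^{-1/2}\varphi(Z)^{-k-3}}{n}.$$

Also, $\mathbb E\Delta_{t+1}^2=\nabla F^\top\Sigma\nabla F/(4n)$. For large $n_0$, the negative terms in (16) absorb the remainders, so

$$\mathbb E\big[\Delta_{t+1}^2+\chi F(Z+\xi)\big]\le F(Z)+\frac{2\lambda+\varepsilon}{n},\qquad \mathbb E[\chi U(Z+\xi)]\le U(Z)+\frac Cn . \tag{18}$$

Steering continues only if $\chi=1$, and $F\ge0$, so the first inequality telescopes. Given $\mathcal F_\tau$, the expected sum of $\Delta_t^2$ over the steering rounds of this cycle up to time $T$ is at most

$$F(0)+(2\lambda+\varepsilon)(1+\log T). \tag{19}$$

**Step 5: Steering rarely ends.** Condition on $\mathcal F_\tau$, with (17) satisfied. We claim that steering ends at clock value $n$ with probability $O(n^{-4})$.

For (a), this is a Gaussian tail bound.

Suppose (a) holds and (b) fails. Then $Z\in D$ by Step 4, and $U(Z)>n^5$. Summing the second inequality in (18) and applying Markov's inequality bounds the probability by $(U(0)+C\log n)n^{-5}$.

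For (c), note that $m_t-m_\tau=\mathbb E[w-m_\tau\mid\mathcal F_t]$. By Jensen's inequality, its 32nd moment is bounded by a constant. By (17), failure of (c) requires $\|m_t-m_\tau\|>\frac12n^{1/8}$, which has probability $O(n^{-4})$.

For (d), apply (3) with comparator $b$. Writing $g=x^\top(m-b)$ for the current input and posterior mean, the increment of $S+\|\theta-b\|^2$ is

$$(\iota+g)^2-(\Delta+g)^2=\iota^2+2\iota g-2g\Delta-\Delta^2 .$$

While steering is active, its conditional mean is at least $1-O(n_0^{-1/8})\ge1-\beta/2$. Up to clock value $n$, the centered increments have $L^{12}$ norm $O(n^{1/8})$. By Burkholder's inequality, their sum, stopped when steering ends, has $L^{12}$ norm $O(n^{5/8})$. Since $S_\tau\ge n_0$, failure of (d) requires this sum to be below $-\beta n/2$. That has probability $O(n^{-9/2})$, which proves the claim.

Thus steering ever ends with probability $O(n_0^{-3})$. If it ends at time $t$ with clock value $n$, the conditions at the previous time and the update formulas give $\|\theta_t-m_t\|\le C(\sqrt n+|\iota_t|)$. Using Gaussian tails once more,

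$$\mathbb E\big[\|\theta_t-m_t\|^2;\ \text{steering ends at clock value }n\big]=O(n^{-3}). \tag{20}$$

**Step 6: The LMS rounds.** Condition on $\mathcal F_{t_0}$. In an LMS round,

$$\theta_t-w=(I-x_tx_t^\top)(\theta_{t-1}-w)+v_tx_t .$$

Hence $\mathbb E\|\theta_t-w\|^2\le(1-c)\,\mathbb E\|\theta_{t-1}-w\|^2+1$, where $c$ is the least eigenvalue of $\Sigma$. The initial value is at most $u^2+\operatorname{tr}P_0$. By Jensen's inequality, after $j$ LMS rounds,

$$\mathbb E\|\theta_{t_0+j}-m_{t_0+j}\|^2\le(1-c)^ju^2+C .$$

In these rounds $\Delta_t=x_t^\top(\theta_{t-1}-m_{t-1})$, so their expected cost is at most $C(L+u^2)$. Since there are at least $u^2$ of them,

$$\mathbb E\|\theta_\tau-m_\tau\|^2\le C . \tag{21}$$

By (21), the third condition in (17) fails with probability $O(n_0^{-1/4})$. The other two fail with probability tending to zero as $L\to\infty$, uniformly in the past. Indeed, $P_\tau^{-1}$ dominates a sum of $L$ fresh matrices $x_tx_t^\top$. Also, by (4), $S_\tau\ge(1-\mu)\sum_{t_0<t\le\tau}e_t^2$. Each $e_t$ is conditionally Gaussian with variance at least one, so $|e_t|\ge1$ with conditional probability at least $0.3$.

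**Step 7: Summing over cycles.** Choose $n_0$, and then $L$, so that each cycle ever ends with conditional probability at most $\varepsilon$. Cycle $j$ then starts with probability at most $\varepsilon^{j-1}$.

Let $u_j$ be the value of $u$ in cycle $j$. We have $u_1=0$. For $j\ge2$, (20) and (21) give

$$\mathbb E[u_j^2;\ \text{cycle }j\text{ starts}]\le C\varepsilon^{j-2}.$$

The expected cost of all LMS rounds is therefore bounded independently of $T$. Adding (19) over the cycles,

$$\sum_{t\le T}\mathbb E\Delta_t^2\le\frac{2\lambda(\Sigma,K)+3\varepsilon}{1-\varepsilon}\,\log T+O(1).$$

Since $\varepsilon$ is arbitrary, (13) and (14) complete the proof. ∎
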